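# A Short Proof of Weak Convergence, and a Counterexample to Strong Convergence, for an Inertial Mann-Krasnoselskii Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jolaoso, Mebawondu and Mewomo (2022) stated that an inertial Mann-Krasnoselskii algorithm converges strongly to a common solution of a split variational inclusion and a paramonotone equilibrium problem in real Hilbert spaces. We show that this statement fails in every infinite-dimensional Hilbert space. We then give a short proof that the iterates converge weakly, and hence strongly in finite dimensions. The proof needs two corrections to the printed hypotheses: the subgradient steps must be square summable, and the monotonicity condition must be taken in the form that the original argument uses. Examples show that neither correction can be omitted.

**Keywords:** split variational inclusion, equilibrium problem, paramonotonicity, inertial algorithm, weak convergence.

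**AMS Subject Classification:** 65K15; 47J25; 65J15.

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces and $A:H_1\to H_2$ a bounded linear operator. Given maximal monotone operators $B_i:H_i\to2^{H_i}$, the Split Variational Inclusion Problem (SVIP) of Moudafi [9] asks for $x\in H_1$ with

$$0\in B_1x\quad\text{and}\quad 0\in B_2(Ax).\tag{1.1}$$

Given a nonempty closed convex set $C\subseteq H_1$ and a bifunction $f$, the Equilibrium Problem (EP) of Blum and Oettli [4] asks for $x\in C$ with

$$f(x,y)\ge0\quad\forall\,y\in C.\tag{1.2}$$

We write $SVIP(B_1,B_2)$ and $EP(f)$ for the solution sets, and put

$$S:=C\cap SVIP(B_1,B_2),\qquad \Gamma:=EP(f)\cap S.$$

Santos and Scheimberg [12] treated (1.2) by a projected subgradient method, and Yen, Muu and Huyen [13] combined such steps with Mann-Krasnoselskii averaging for a split problem. Jolaoso, Mebawondu and Mewomo [7] added inertia and a self-adaptive resolvent step. Their main result, [7, Theorem 1], asserts strong convergence to a point of $\Gamma$.

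**That theorem is false as stated, so it cannot be proved at full strength.** The algorithm contains a small perturbation of the Krasnoselskii iteration of an arbitrary nonexpansive map, and Genel and Lindenstrauss [5] showed that this iteration need not converge in norm. In Example 1 we use a construction of Bauschke and Tung [3] to satisfy every hypothesis of [7] while no subsequence of the iterates converges in norm.

Our aim is to prove what remains true as simply as possible. Theorem 1 gives weak convergence in general and strong convergence in finite dimensions. It keeps the inertial rule and the stepsize of [7] and makes two corrections, both already used in the proof given there.

1. The printed condition $\sum\beta_n^2=+\infty$ is replaced by $\sum\beta_n^2<+\infty$.
2. For $p\in EP(f)$ and $y\in C$, the equality $f(y,p)=0$ must imply $y\in EP(f)$. This follows from paramonotonicity and pseudomonotonicity in its usual sense, but not from the weaker definition printed in [7].

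Without either correction, convergence fails even in $\mathbb R$ or $\mathbb R^2$ (Examples 2 and 3).

The proof rests on one inequality (Lemma 3) and one elementary lemma on real sequences, taken from the argument of Alvarez and Attouch [1]. The averaging step forces all residuals to vanish together, which replaces the separate estimates of [7]. We also avoid two unjustified steps of that paper. It infers $\sum\alpha_n\|x_n-x_{n-1}\|<\infty$ from $\sum\alpha_n\|x_n-x_{n-1}\|^2<\infty$, and it uses a strict upper bound on $\xi_n$ that contradicts the definition of $\xi_n$.

The closest weak convergence statements known to us are those of Muu and Le [10] and Hieu [6], for related methods without inertia. The subgradient argument used there and in [7] places *one* weak cluster point in the solution set, whereas Opial's method [11] needs all of them. We close this gap for the present algorithm by truncating a squared distance. The truncation is a compact form of the level-crossing arguments familiar for subgradient methods; see, for instance, the proof of Theorem 1 in [8].

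The arrows $\to$ and $\rightharpoonup$ denote strong and weak convergence, and $[t]_+:=\max\{t,0\}$.

## 2 Preliminaries

In a real Hilbert space $H$, for $x,y,z,q\in H$ and $t\in\mathbb R$,

$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2,\tag{2.1}$$

$$\|z-q\|^2=\|y-q\|^2-\|y-z\|^2+2\langle y-z,q-z\rangle.\tag{2.2}$$

The projection $P_C$ is nonexpansive and satisfies

$$\langle x-P_Cx,\,q-P_Cx\rangle\le0\quad\forall\,q\in C.\tag{2.3}$$

We use the following standard facts about a maximal monotone operator $B$ and $r>0$; see [2]. The resolvent $J_r^B=(I+rB)^{-1}$ is single-valued and defined on all of $H$. It satisfies $(x-J^B_rx)/r\in B(J^B_rx)$, and $2J_r^B-I$ is nonexpansive. If $b_n\in Bx_n$, $x_n\rightharpoonup x$ and $b_n\to0$, then $0\in Bx$.

**Lemma 1** (cf. [1])**.** *Let $\theta\in[0,1)$, and let $\phi_n,E_n,\delta_n\ge0$ satisfy $\sum\delta_n<\infty$ and*

$$\phi_{n+1}-\phi_n+E_n\le\theta[\phi_n-\phi_{n-1}]_++\delta_n\qquad(n\ge1).$$

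*Then $\{\phi_n\}$ converges and $\sum E_n<\infty$.*

*Proof.* Put $\pi_n=[\phi_n-\phi_{n-1}]_+$. Summing $\pi_{n+1}\le\theta\pi_n+\delta_n$ gives $(1-\theta)\sum\pi_n\le\pi_1+\sum\delta_n$. The sequence $\phi_n-\sum_{k\le n}\pi_k$ is therefore bounded below. It is also nonincreasing, so $\{\phi_n\}$ converges. Summing the hypothesis gives $\sum E_n\le\phi_1+\theta\sum\pi_n+\sum\delta_n$. □

## 3 Main results

For $f:H_1\times H_1\to\mathbb R$, $x\in C$ and $\lambda\ge0$, let

$$\partial_2^\lambda f(x,x):=\{\eta\in H_1:\ \langle\eta,y-x\rangle+f(x,x)\le f(x,y)+\lambda\ \ \forall\,y\in H_1\}.\tag{3.1}$$

**Assumption 1.** *The data $A,B_1,B_2,C$ are as in Section 1, $\Gamma\ne\emptyset$, and:*

*(B1) $f(x,x)=0$ for $x\in C$.*

*(B2) For each $\lambda>0$, the set $\partial_2^\lambda f(x,x)$ is nonempty for $x\in C$, and these sets are uniformly bounded as $x$ ranges over a bounded subset of $C$.*

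*(B3) If $p\in EP(f)$ and $y\in C$, then $f(y,p)\le0$, and equality implies $y\in EP(f)$.*

*(B4) For each $y\in C$, the function $f(\cdot,y)$ is weakly upper semicontinuous on $C$.*

By weak compactness, (B2) also makes $\partial_2^0f(x,x)=\bigcap_{\lambda>0}\partial_2^\lambda f(x,x)$ nonempty.

**Algorithm 1.** Inertial Mann-Krasnoselskii Algorithm

**Initialization:** Take $x_0,x_1\in H_1$, $\theta\in[0,1)$ and parameters satisfying

$$\rho_n\ge\rho>0,\quad 0<a\le a_n\le b<1,\quad \beta_n,r_n>0,\quad \epsilon_n,\lambda_n\ge0,\quad\liminf r_n>0,$$

$$\sum\epsilon_n<\infty,\qquad\sum\frac{\beta_n}{\rho_n}=\infty,\qquad\sum\beta_n^2<\infty,\qquad\sum\frac{\beta_n\lambda_n}{\rho_n}<\infty.$$

**Step 1:** Choose $\alpha_n\in[0,\theta]$ with $\alpha_n\|x_n-x_{n-1}\|^2\le\epsilon_n$, and put $w_n=x_n+\alpha_n(x_n-x_{n-1})$.

**Step 2:** Put $s_n=(I-J_{r_n}^{B_2})Aw_n$. Let $\xi_n=2\|s_n\|^2/\|A^*s_n\|^2$ if $s_n\neq0$, and let $\xi_n\ge0$ be arbitrary otherwise. Put

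$$u_n=w_n-\xi_nA^*s_n,\qquad y_n=J_{r_n}^{B_1}u_n.$$

**Step 3:** Put $v_n=P_Cy_n$, choose $\eta_n\in\partial_2^{\lambda_n}f(v_n,v_n)$, and put

$$\tau_n=\frac{\beta_n}{\max\{\rho_n,\|\eta_n\|\}},\qquad z_n=P_C(y_n-\tau_n\eta_n).$$

**Step 4:** Put $x_{n+1}=a_nx_n+(1-a_n)z_n$.

These definitions give at once

$$\|w_n-x_n\|^2\le\epsilon_n,\qquad\|v_n-z_n\|\le\tau_n\|\eta_n\|\le\beta_n,\qquad\sum\tau_n\lambda_n<\infty.\tag{3.2}$$

*Remark 1.* Once the two corrections are made, this setting contains that of [7].

(i) In [7], the inequality in (3.1) is required only for $y\in C$, and the subgradient is taken at $y_n$. With that definition, (B2) forces $C=H_1$. Indeed, if $u\notin C$ and $x=P_Cu$, then by (2.3) the subdifferential at $x$ is stable under adding $t(u-x)$ for all $t>0$, so it is unbounded. When $C=H_1$, the two definitions agree and $v_n=y_n$. Our formulation also allows $C\ne H_1$.

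(ii) Condition (B3), in the form used in [6], holds if $f$ is pseudomonotone and paramonotone. Here pseudomonotone means that $f(x,y)\ge0\Rightarrow f(y,x)\le0$ on $C$. Paramonotone means that $p\in EP(f)$, $y\in C$ and $f(p,y)=f(y,p)=0$ imply $y\in EP(f)$. Indeed, $f(p,y)\ge0$ gives $f(y,p)\le0$, and $f(y,p)=0$ gives $f(p,y)\le0$, hence $f(p,y)=0$. This is the reasoning of Claim 3 in [7].

(iii) The condition $a_n\to\frac12$ of [7] is not needed.

**Lemma 2.** *The stepsize $\xi_n$ is well defined, and for $q\in S$,*

$$\|u_n-q\|\le\|w_n-q\|,\qquad2\|s_n\|\le\|A\|\,\|u_n-w_n\|.$$

*Proof.* We may assume $s_n\ne0$. Since $s_n/r_n\in B_2(Aw_n-s_n)$ and $0\in B_2(Aq)$, monotonicity gives

$$\langle A^*s_n,w_n-q\rangle\ge\|s_n\|^2.$$

As $S\neq\emptyset$, this shows that $A^*s_n\neq0$. It also gives

$$\|u_n-q\|^2\le\|w_n-q\|^2-\xi_n\big(2\|s_n\|^2-\xi_n\|A^*s_n\|^2\big)=\|w_n-q\|^2.$$

Finally, $\|u_n-w_n\|=2\|s_n\|^2/\|A^*s_n\|\ge2\|s_n\|/\|A\|$. □

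**Lemma 3.** *Let $q\in S$, $\phi_n=\|x_n-q\|^2$ and $D_n=\|u_n-y_n\|^2+\|y_n-z_n\|^2+\|z_n-x_n\|^2$. Then*

$$\phi_{n+1}-\phi_n+a(1-b)D_n\le\theta[\phi_n-\phi_{n-1}]_++2(\epsilon_n+\beta_n^2)+2(1-a_n)\tau_n\langle\eta_n,q-v_n\rangle.\tag{3.3}$$

*Proof.* Each step of the algorithm contributes one line:

$$\begin{aligned}
\|w_n-q\|^2&\le\phi_n+\theta[\phi_n-\phi_{n-1}]_++2\epsilon_n,\\
\|y_n-q\|^2&\le\|w_n-q\|^2-\|u_n-y_n\|^2,\\
\|z_n-q\|^2&\le\|y_n-q\|^2-\|y_n-z_n\|^2+2\tau_n\langle\eta_n,q-v_n\rangle+2\beta_n^2,\\
\phi_{n+1}&=a_n\phi_n+(1-a_n)\|z_n-q\|^2-a_n(1-a_n)\|z_n-x_n\|^2.
\end{aligned}$$

The first and last lines come from (2.1), with $t=-\alpha_n$ and $t=1-a_n$. The second follows from (2.2) and Lemma 2, because monotonicity of $B_1$ gives $\langle u_n-y_n,q-y_n\rangle\le0$. The third follows from (2.2), because (2.3) and (3.2) give

$$\langle y_n-z_n,q-z_n\rangle\le\tau_n\langle\eta_n,q-z_n\rangle\le\tau_n\langle\eta_n,q-v_n\rangle+\beta_n^2.$$

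Substituting the first three lines into the last yields (3.3). □

**Theorem 1.** *Under Assumption 1, every sequence $\{x_n\}$ generated by Algorithm 1 converges weakly to a point of $\Gamma$. In particular, it converges strongly if $H_1$ is finite-dimensional.*

*Proof.* **Claim 1:** *For $p\in\Gamma$, the sequence $\{\|x_n-p\|\}$ converges, $D_n\to0$, and $\sum\tau_n|f(v_n,p)|<\infty$.*

By (3.1), (B1) and (B3), we have $\langle\eta_n,p-v_n\rangle\le\lambda_n-|f(v_n,p)|$. So (3.3) with $q=p$ allows us to apply Lemma 1 with

$$E_n=a(1-b)D_n+2(1-b)\tau_n|f(v_n,p)|,\qquad\delta_n=2(\epsilon_n+\beta_n^2+\tau_n\lambda_n).$$

**Claim 2:** *Every weak cluster point of $\{x_n\}$ lies in $S$.*

We have $D_n\to0$, $w_n-x_n\to0$ and $\|y_n-v_n\|\le\|y_n-z_n\|$. Hence each of $w_n,u_n,y_n,v_n,z_n$ differs from the bounded sequence $x_n$ by a sequence tending to $0$ in norm. Lemma 2 then gives $s_n\to0$.

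Suppose $x_n\rightharpoonup q$ along a subsequence. Then $q\in C$, since $v_n\in C$. In the inclusions

$$(u_n-y_n)/r_n\in B_1y_n,\qquad s_n/r_n\in B_2(Aw_n-s_n),$$

the left sides tend to $0$ in norm, and along the subsequence the arguments tend weakly to $q$ and $Aq$. Thus $q\in S$.

**Claim 3:** *Put $\sigma_n=\tau_n(1+\|\eta_n\|)$. Let $p\in\Gamma$, and let $\mathcal N\subseteq\mathbb N$ satisfy $\sum_{n\in\mathcal N}\sigma_n=\infty$. Then, along a subsequence indexed in $\mathcal N$, we have $f(v_n,p)\to0$ and $x_n$ converges weakly to a point of $\Gamma$.*

By (B2), some $M$ bounds all the sets $\partial_2^2f(v_n,v_n)$. Pick $\zeta_n\in\partial_2^1f(v_n,v_n)$. Both $\zeta_n$ and $(\eta_n+\lambda_n\zeta_n)/(1+\lambda_n)$ lie in $\partial_2^2f(v_n,v_n)$, so $\|\eta_n\|\le M(1+2\lambda_n)$. Since $\sum\tau_n\lambda_n<\infty$, it follows that $\sum_{n\in\mathcal N}\tau_n=\infty$.

By Claim 1, $f(v_n,p)\to0$ along a subsequence indexed in $\mathcal N$. By Claim 2, we may assume that $x_n$ and $v_n$ converge weakly along it to some $q\in S$. Now (B4) gives $f(q,p)\ge0$, and (B3) gives $q\in EP(f)$.

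**Claim 4:** *The whole sequence converges weakly to a point of $\Gamma$.*

Since $\beta_n/\rho_n\le\tau_n(1+\|\eta_n\|/\rho)$, we have $\sum\sigma_n=\infty$. Claim 3 therefore provides a weak cluster point $p\in\Gamma$. Put $\ell=\lim\|x_n-p\|^2$.

Let $q\ne p$ be any other weak cluster point, and put $d=\|p-q\|^2>0$. Then

$$\phi_n:=\|x_n-q\|^2=\|x_n-p\|^2+2\langle x_n-p,p-q\rangle+d$$

tends to $\ell+d$ along subsequences with $x_n\rightharpoonup p$, and to $\ell-d$ along subsequences with $x_n\rightharpoonup q$. By Claim 1, $q\notin\Gamma$. So $p$ is the only weak cluster point in $\Gamma$.

Fix such a $q$, and let $\mathcal N=\{n\ge1:\phi_n<\ell\}$. No subsequence indexed in $\mathcal N$ converges weakly to $p$, so Claim 3 gives $\sum_{n\in\mathcal N}\sigma_n<\infty$. Put $m_n=\min\{\phi_n,\ell\}$ and $K=\sup_n\|q-v_n\|$.

If $n\notin\mathcal N$, then $m_{n+1}-m_n\le0$. If $n\in\mathcal N$, then $m_n=\phi_n$, so

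$$m_{n+1}-m_n\le\phi_{n+1}-\phi_n,\qquad\phi_n-\phi_{n-1}\le m_n-m_{n-1}.$$

Since $q\in S$, inequality (3.3) applies, and in both cases

$$m_{n+1}-m_n\le\theta[m_n-m_{n-1}]_++2(\epsilon_n+\beta_n^2)+2K\sigma_n\mathbf 1_{\mathcal N}(n).$$

By Lemma 1, $\{m_n\}$ converges. But it has the two distinct cluster values $\ell$ and $\ell-d$. Hence no such $q$ exists, and $x_n\rightharpoonup p$. □

**Corollary 1.** *In Theorem 1 the convergence is strong under any one of the following conditions:*

*(i) bounded subsets of $C$ are relatively compact;*

*(ii) $B_1$ is strongly monotone;*

*(iii) for some $\mu>0$, $f(y,p)\le-\mu\|y-p\|^2$ for all $y\in C$ and $p\in EP(f)$.*

*Proof.* Let $p$ be the weak limit. Since $\|x_n-p\|$ converges, it suffices to find a subsequence of $\{v_n\}$ or $\{y_n\}$ converging to $p$ in norm. Under (i), this is immediate for $\{v_n\}$. Under (ii), with modulus $\mu$, we have $\mu\|y_n-p\|^2\le\langle u_n-y_n,y_n-p\rangle/r_n\to0$. Under (iii), apply Claim 3 with $\mathcal N=\mathbb N$. □

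## 4 Applications and examples

### 4.1 Split minimization and split feasibility problems

Suppose Assumption 1 holds with $B_i=\partial g_i$, where $g_1,g_2$ are proper, convex and lower semicontinuous. Then the iterates converge weakly to some $p\in EP(f)$ such that $p$ minimizes $g_1$ and $Ap$ minimizes $g_2$. If $g_1$ and $g_2$ are the indicator functions of $C$ and of a closed convex set $Q\subseteq H_2$, the limit satisfies $Ap\in Q$. In that case $v_n=y_n$, so the extra projection in Step 3 disappears.

### 4.2 Counterexamples

In all the examples we take $H_1=H_2=H$, $A=I$, $B_1=0$ and

$$\theta=a_n=\tfrac12,\qquad r_n=\rho_n=1,\qquad\lambda_n=0,\qquad\epsilon_n=4^{-n},\qquad x_0=x_1.$$

The $\alpha_n$ may be any admissible positive numbers. By (3.2), $\|w_n-x_n\|\le2^{-n}$.

*Example 1 (strong convergence fails).* Let $H$ be any infinite-dimensional real Hilbert space, $C=H$ and $f=0$. The orbit $\{g_n\}$ below is the construction of Bauschke and Tung [3] with a harmonic mesh. We include a direct verification.

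For an orthonormal sequence $\{e_k\}_{k\ge0}$, the curve

$$\gamma(t)=\exp(-t^2)\sum_{k\ge0}\frac{(\sqrt2\,t)^k}{\sqrt{k!}}\,e_k$$

satisfies $\langle\gamma(s),\gamma(t)\rangle=\exp(-(s-t)^2)$. Put

$$h_n=\frac1{4n},\qquad t_n=\sum_{k<n}h_k,\qquad c_n=\exp\Big(-\sum_{k<n}h_k^2\Big),\qquad g_n=c_n\gamma(t_n).$$

Then $t_n\to\infty$, $\|g_n\|^2\ge\exp(-1/4)>3/4$, and $\langle g_{n+1},g_n-g_{n+1}\rangle=0$.

We check that the set $G=\{(0,0)\}\cup\{(g_{n+1},g_n-g_{n+1}):n\ge1\}$ is monotone. The orthogonality just noted handles pairs involving $(0,0)$. For $n<m$, put $d=t_{m+1}-t_{n+1}$, so that $0<d\le m-n$. Then

$$\begin{aligned}
&\langle g_{n+1}-g_{m+1},\,(g_n-g_{n+1})-(g_m-g_{m+1})\rangle\\
&\qquad=2\langle g_{n+1},g_{m+1}\rangle-\langle g_{n+1},g_m\rangle-\langle g_n,g_{m+1}\rangle\\
&\qquad=c_{n+1}c_{m+1}\exp(-d^2)\Big(2-\exp\frac d{2m}-\exp\frac{-d}{2n}\Big).
\end{aligned}$$

Since $\exp x\le1/(1-x)$ for $x<1$, the last bracket is at least $\frac d{2n+d}-\frac d{2m-d}\ge0$.

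By Zorn's lemma, $G$ lies in the graph of a maximal monotone operator $B_2$. Then $0\in\Gamma$. The map $T=2J_1^{B_2}-I$ is nonexpansive, and $g_{n+1}=J_1^{B_2}g_n=\frac12(g_n+Tg_n)$.

Run the algorithm from $x_1=g_1$. Here $\eta_n=0$, and $\xi_n=2$ whenever $s_n\ne0$. Hence $x_{n+1}=\frac12(x_n+Tw_n)$, and

$$\|x_{n+1}-g_{n+1}\|\le\tfrac12\|x_n-g_n\|+\tfrac12\|w_n-g_n\|\le\|x_n-g_n\|+2^{-n-1}.$$

It follows that $\|x_n-g_n\|\le\frac12$ for all $n$. For fixed $n$, we have $\langle g_n,g_m\rangle\to0$ as $m\to\infty$, and so

$$\liminf_{m\to\infty}\|x_n-x_m\|\ge\sqrt{3/2}-1>0.$$

Thus no subsequence of $\{x_n\}$ converges in norm.

The iterates do not depend on $\beta_n$. With $\beta_n=1$, all the printed hypotheses of [7] hold. With $\beta_n=1/n$, the corrected hypotheses hold. So [7, Theorem 1] fails under either reading.

*Example 2 (the condition $\sum\beta_n^2=\infty$ does not work).* Let $H=C=\mathbb R$, $B_2=0$, $f(x,y)=|y|-|x|$ and $\beta_n=1$. Assumption 1 and all the printed hypotheses of [7] hold. Choose $\eta_n\in\{-1,1\}$ to be a subgradient of $|\cdot|$ at $y_n=w_n$. Then $x_{n+1}-x_n=\frac12(w_n-x_n-\eta_n)$, so $|x_{n+1}-x_n|\to\frac12$ and $\{x_n\}$ diverges.

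*Example 3 (the printed form of (B3) is too weak).* The printed condition asks only for paramonotonicity and for $f(y,p)\le0$ whenever $y\in C$ and $p\in EP(f)$. We modify the rotation example of [6, Remark 4]. Let $H=C=\mathbb R^2$, $B_2=0$ and $\beta_n=1/n$. With $R$ the rotation through a right angle, put

$$f(x,y)=\langle Rx,y\rangle+[1-\|x\|]_+\,(\|y\|-\|x\|).$$

This $f$ is continuous and vanishes on the diagonal, and $f(x,\cdot)$ is convex and $(1+\|x\|)$-Lipschitz. We have $f(0,y)=\|y\|$ and $f(x,0)\le0$. Moreover, $f(x,0)<0$ for $0<\|x\|<1$, and $f(x,-Rx)<0$ for $\|x\|\ge1$. Hence $\Gamma=EP(f)=\{0\}$, and the printed assumptions on $f$ all hold.

Start with $\|x_1\|=2$. If $\|w_n\|\ge1$, then $\eta_n=Rw_n$ is orthogonal to $w_n$, and

$$x_{n+1}=\big(w_n-\tfrac12\tau_nRw_n\big)+\tfrac12(x_n-w_n).$$

Therefore $\|w_{n+1}\|\ge\|x_{n+1}\|-2^{-n-1}\ge\|w_n\|-2^{-n}$. By induction, $\|w_n\|\ge1+2^{1-n}$ for all $n$, so $x_n\not\to0$.

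*Example 4 (the role of $v_n$ when $C\ne H_1$).* Let $H=\mathbb R$, $C=[0,\infty)$, $B_2=0$ and $\beta_n=1/n$. Put $f(x,y)=(x-1)(y-x)$ for $x\ge0$, and $f(x,y)=0$ for $x<0$. Assumption 1 holds, with $\Gamma=\{1\}$. Suppose the subgradient is taken at $y_n$ instead of $v_n$, and let $x_1=-1$. By induction, $y_n<0$, $\eta_n=z_n=0$ and $x_{n+1}=x_n/2$. Thus $x_n\to0\notin\Gamma$.

## 5 Conclusions

The strong convergence asserted in [7, Theorem 1] does not hold in general. With square summable $\beta_n$ and condition (B3), the algorithm converges weakly, by an argument that uses only inequality (3.3) and Lemma 1 beyond standard facts. Under these corrected hypotheses, Theorem 1 and Example 1 show that strong convergence holds for all admissible data on $H_1$ if and only if $H_1$ is finite-dimensional.
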